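# Tight Landmark Bounds for Sparse Linear Classification with Bilinear Similarities

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity learning for linear classification relies on a theorem of Balcan et al.: if a similarity is $(\epsilon,\gamma,\tau)$-good, then $O(\ln(1/\delta)/(\tau\gamma^2\eta^2))$ random landmarks support, with probability $1-\delta$, a classifier of margin $\gamma$ and hinge loss at most $\epsilon+\eta$. Bellet et al. apply this theorem to bilinear similarities of Frobenius norm at most one on the unit ball. In this paper, we determine how far it can be improved for that class, in the worst case over distributions and dimensions. For small $\gamma,\eta,\delta$, and for $\epsilon\le 1/2$ and $\tau\le1-\epsilon/2$, we show that (i) the optimal number of random landmarks is $\Theta(\ln(1/\delta)/(\tau\gamma\eta))$, (ii) the optimal number of selected data points is $\Theta((\gamma\eta)^{-2/3})$, and (iii) the quadratic dependence on $1/(\gamma\eta)$ is necessary if the similarity may be chosen after the landmarks are drawn. The upper bound in (i) also covers positive semi-definite kernels bounded by one. It follows from a sharp, dimension-free bound on the distance between the mean of a distribution on an ellipsoid and the convex hull of a sample.

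## 1. Introduction

A similarity function can be turned into a classifier by comparing each input to a few stored examples, called *landmarks*, and combining the scores linearly. The number of landmarks drawn sets the size of the training problem, and the number retained sets the cost of a prediction. Balcan et al. (2008) bounded the first quantity for every similarity that is $(\epsilon,\gamma,\tau)$-good. Their bound is quadratic in $1/(\gamma\eta)$, where $\gamma$ is the margin and $\eta$ is the tolerated increase in hinge loss.

Bellet et al. (2012) made goodness a training objective. Their method, SLLC, learns a bilinear similarity $K_A(x,x')=x^TAx'$, under the requirements $\|x\|\le1$ and $\|A\|_{\mathcal F}\le1$. They invoke the theorem of Balcan et al. to pass from the goodness of $K_A$ to the accuracy of the classifier, and they study sparsity experimentally. That theorem uses neither the bilinear form nor the norm constraint. It also assumes that the similarity is fixed before the landmarks are drawn, which a learned similarity need not be.

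In this paper, we find the optimal form of this guarantee for the class of Bellet et al. The answer depends on the order in which the similarity and the landmarks are chosen (Table 1).

*Table 1.* Worst-case number of landmarks needed for a classifier of margin $\gamma$ and loss at most $\epsilon+\eta$ to exist, when $\|A\|_{\mathcal F}\le1$ and the dimension is unrestricted. The constants are absolute for $\epsilon\le1/2$, $\gamma\le1/16$, $\eta\le1/8$, $\delta\le1/4$ and $\tau\le1-\epsilon/2$.

| Choice of landmarks | Number of landmarks |
|---|---|
| Selected from the support of the distribution, knowing $A$ | $\Theta\big((\gamma\eta)^{-2/3}\big)$ |
| Drawn at random, independently of $A$ | $\Theta\big(\frac{\ln(1/\delta)}{\tau\gamma\eta}\big)$ |
| Drawn at random before $A$ is chosen, with the reasonable points fixed | $\Theta\big(\frac1{\tau\gamma^2\eta^2}+\frac{\ln(1/\delta)}{\tau\gamma\eta}\big)$ |

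The second row is our main result. Its upper bound replaces $(\gamma\eta)^{-2}$ by $(\gamma\eta)^{-1}$ with no loss of margin and no extra logarithm, and it requires only a bound on the spectral norm of $A$. We also refine the first row matrix by matrix. For fixed $0<\epsilon\le1/2$, $\tau\le\epsilon/4$ and small $\gamma,\eta$, the worst-case sparsity has the order of one plus the number of indices $k$ such that $\sigma_k(A)\ge k\gamma\eta$.

Section 2 recalls the framework and earlier results. Section 3 gives a geometric formulation and the upper bound on sparsity. Section 4 analyzes random landmarks, and Section 5 proves the lower bounds.

## 2. Notations and Related Work

Inputs lie in the unit ball of a separable Hilbert space $\mathcal H$, for instance $\mathbb R^d$. Labeled points $(x,\ell)$, with $\ell\in\{-1,1\}$, follow a distribution $P$. The hinge loss of $f$ is $L(f)=\mathbb E[1-\ell f(x)]_+$.

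For a bounded operator $A$, we write $\|A\|$ for its spectral norm and $\sigma_k(A)=\inf\{\|A-M\|:\operatorname{rank}M<k\}$ for its singular values. The Schatten norm $\|A\|_{S_p}$ is the $\ell_p$-norm of this sequence. The cases $p=1,2,\infty$ are the nuclear, Frobenius and spectral norms. We set
$$\|A\|_{(n)}=\Big(\sum_{k\le n}\sigma_k(A)^2\Big)^{1/2},$$
and we use the standard inequalities $\sigma_{i+j-1}(MN)\le\sigma_i(M)\sigma_j(N)$ and $\sigma_k(M)\le k^{-1/p}\|M\|_{S_p}$.

Our similarities are $K_A(x,x')=\langle x,Ax'\rangle$ with $\|A\|\le1$. The operator $A$ need not be symmetric. Taking $A=I$ in feature space gives every positive semi-definite (PSD) kernel with $K(x,x)\le1$ and a separable feature space.

### 2.1. Good Similarities and Landmarks

**Definition 1 (Balcan et al., 2008)** *Let $R(x)$ be a possibly random indicator of "reasonable" points, and let $g(x)=\mathbb E[\ell'K(x,x')\mid R(x')]$. The similarity $K$ is $(\epsilon,\gamma,\tau)$-good for $P$ if some $R$ satisfies $\Pr[R]\ge\tau$ and $L(g/\gamma)\le\epsilon$.*

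A *classifier on landmarks* $x'_1,\dots,x'_n$ is a function $f=\sum_j\alpha_jK(\cdot,x'_j)$. It has *margin* $\gamma$ if $\|\alpha\|_1\le1/\gamma$, and its *sparsity* is the number of nonzero coefficients. Landmarks always belong to the support of the input distribution.

**Theorem 1 (Balcan et al., 2008)** *Let $K$ take values in $[-1,1]$ and be $(\epsilon,\gamma,\tau)$-good. Let $\eta>0$ and $0<\delta\le\gamma\eta/4$. If $\frac2\tau\big(1+\frac{16}{\gamma^2\eta^2}\big)\log\frac2\delta$ landmarks are drawn from $P$, then with probability at least $1-\delta$ some classifier of margin $\gamma$ on them has loss at most $\epsilon+\eta$.*

Like Theorem 1, our results concern the existence of coefficients. Estimating them from labeled data is a separate step. Guo & Ying (2014) extended the generalization analysis of SLLC to other matrix norms, and bounded the loss of the final classifier in terms of the empirical goodness when both stages share one sample. Their remainder is also of order $1/(\gamma\sqrt n)$.

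### 2.2. Approximating a Mean by Sample Points

Choosing the coefficients is a quadrature problem, and optimized weights are known to beat equal weights. Bach (2017) bounds the error of signed weights through ridge leverage scores. For a PSD kernel and $\tau=1$, his result yields a landmark count linear in $1/(\gamma\eta)$, at the price of an extra logarithm and half of the margin.

For convex weights, which preserve the margin, the closest result is due to Hayakawa (2026). For a distribution on the unit ball of $\mathbb R^d$, he shows that the convex hull of $n$ samples lies within $O((d+\ln(1/\delta))/n)$ of the mean. Theorem 3 below improves $d$ to the optimal $\sqrt d$ and gives the sharp rate for every ellipsoid. Neumayer et al. (2026) obtain exact positive rules from nodes drawn from a density adapted to the function space, with logarithmic oversampling. Our landmarks have to come from $P$ itself.

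For selected points, compression bounds in terms of singular values are given by Carrell et al. (2025) and Neumayer et al. (2026). Lemma 1 is a variant of such results, with a short proof by iterated randomized rounding (Beck & Fiala, 1981; Bansal, 2019). Our contribution on sparsity is the resulting index and the matching lower bounds in hinge loss.

## 3. Sparse Classifiers from Bilinear Similarities

### 3.1. Geometric Formulation

Let $y=\ell x$, $\mu=\mathbb E[y\mid R]$ and $\Sigma=\mathbb E[xx^T]$, so that $\|\Sigma^{1/2}\|_{\mathcal F}\le1$. For $v\in\mathcal H$, put $f_v(x)=\langle x,Av\rangle/\gamma$. Then $g/\gamma=f_\mu$. Since the hinge loss is 1-Lipschitz, the Cauchy–Schwarz inequality gives
$$L(f_v)\le L(f_\mu)+\|\Sigma^{1/2}A(v-\mu)\|/\gamma.\tag{1}$$
If $v$ is a convex combination of the points $\pm x'_j$, then $f_v$ is a classifier of margin $\gamma$ on these landmarks. It therefore suffices to approximate $\mu$ by such a combination.

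### 3.2. Sparsity Bound

**Lemma 1** *Let $v$ be a convex combination of points $y_1,\dots,y_N$ of the unit ball, and let $k\ge1$. Some convex combination $v'$ of fewer than $6k$ of these points satisfies $\|\Sigma^{1/2}A(v-v')\|\le\sigma_k(A)/k$.*

**Proof** Write $v=Yp$, where $Y$ has columns $y_i$ and $p$ is a probability vector. We modify a vector $q$, initially equal to $p$. Call a coordinate *free* if it is not an integer multiple of $1/(3k)$.

While there are at least $3k$ free coordinates, take a set $F$ of exactly $3k$ of them. The corresponding columns satisfy $\|Y_F\|_{\mathcal F}^2\le3k$, so
$$\sigma_{3k-2}(\Sigma^{1/2}AY_F)\le\sigma_k(\Sigma^{1/2})\,\sigma_k(A)\,\sigma_k(Y_F)\le\sqrt{3/k}\;\sigma_k(A).$$
Hence $\|\Sigma^{1/2}AYa\|^2\le\frac3k\sigma_k(A)^2\|a\|^2$ on a three-dimensional space of vectors $a$ supported on $F$. Choose a nonzero $a$ in this space with $\sum_ia_i=0$. Move $q$ along $a$ or $-a$ until a coordinate of $F$ stops being free, choosing the direction at random so that the step has mean zero.

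The process ends after at most $N$ steps at a probability vector $q$. It has fewer than $3k$ free coordinates and at most $3k$ other nonzero ones. Each $q_i$ has mean $p_i$ and stays in an interval $[b_i,b_i+1/(3k)]$ with $b_i\ge0$. Thus $\operatorname{Var}q_i\le\mathbb E(q_i-b_i)^2\le p_i/(3k)$. By orthogonality of martingale increments,
$$\mathbb E\|\Sigma^{1/2}AY(q-p)\|^2\le\tfrac3k\sigma_k(A)^2\,\mathbb E\|q-p\|^2\le\sigma_k(A)^2/k^2.$$
Some outcome of the process is at least this accurate. □

For $\rho>0$, define the *index*
$$h(A,\rho)=\#\{k\ge1:\sigma_k(A)\ge k\rho\}.$$

**Theorem 2** *If $K_A$ is $(\epsilon,\gamma,\tau)$-good and $\eta>0$, some classifier of margin $\gamma$ and sparsity at most $6h(A,\gamma\eta)+5$ has loss at most $\epsilon+\eta$. If $\|A\|_{S_p}\le1$, then $h(A,\gamma\eta)\le(\gamma\eta)^{-p/(p+1)}$.*

**Proof** For $k=h(A,\gamma\eta)+1$ we have $\sigma_k(A)/k<\gamma\eta$. The vector $\mu$ is a limit of finite convex combinations of signed support points. Apply Lemma 1 to a close enough combination and use (1). The last claim follows from $\sigma_k(A)\le k^{-1/p}$. □

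The exponent is $1/2$ for the nuclear norm, $2/3$ for the Frobenius norm and $1$ for the spectral norm.

## 4. Theoretical Analysis of Random Landmarks

We now bound the distance from a mean to a random convex hull. We reduce the problem to an offset Rademacher average in the sense of Liang et al. (2015), with an absolute value in place of their quadratic offset. We control this average by repeated truncation, an idea used by Lyubarskii & Vershynin (2010) for frames that satisfy an uncertainty principle. Our vectors satisfy no such assumption, and the Gaussian Poincaré inequality takes its place.

### 4.1. Probabilistic Tools

We use three known inequalities.

*Poincaré* (see Boucheron et al., 2013). If $\xi\sim N(0,I_n)$ and $F$ is Lipschitz, then $\operatorname{Var}F(\xi)\le\mathbb E\|\nabla F(\xi)\|^2$.

*Contraction* (Meir & Zhang, 2003). Let $s_i$ be independent uniform signs and let $\chi$ be $M$-Lipschitz. For any bounded functions $a_0,\dots,a_n$ of a parameter $u$,
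$$\mathbb E\sup_u\Big\{a_0(u)+\sum_is_i\chi(a_i(u))\Big\}\le\mathbb E\sup_u\Big\{a_0(u)+M\sum_is_ia_i(u)\Big\}.$$

*Concentration* (Bousquet, 2002). Let $V=\sup_F\frac1n\sum_iF(y_i)$, where the $y_i$ are i.i.d. and $F$ ranges over a countable class of centered functions, bounded by $b$ and of variance at most $v$. For $s>0$,
$$\Pr[V\ge\mathbb EV+s]\le\exp\Big(-\frac{ns^2}{2v+4b\,\mathbb EV+2bs/3}\Big).$$
By continuity and separability, all the suprema below can be taken over countable sets.

### 4.2. Random Convex Hulls

The key lemma says that Gaussian coefficients can be replaced by bounded ones, leaving a residual whose variance in each direction is bounded independently of $n$.

**Lemma 2** *Let $Y:\mathbb R^n\to\mathcal H$ have columns of norm at most one, let $\xi\sim N(0,I_n)$ and let $c>0$. There is a measurable $z=z(\xi)\in[-c,c]^n$ such that $r=Y(\xi-z)$ satisfies*
$$\mathbb E\langle u,r\rangle^2\le16\|u\|^2/c^2\quad\text{for all }u\in\mathcal H.$$
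*Consequently, $\mathbb E\|Br\|\le4\|B\|_{(n)}/c$ for every bounded operator $B$.*

**Proof** Let $G=Y^TY$. For $k\ge1$, set $c_k=c2^{-k}$, $\lambda_k=4/c_k^2$ and $H_k=G(G+\lambda_kI)^{-1}$. From $s/(s+\lambda)^2\le1/(4\lambda)$ for $s\ge0$, we get
$$\|H_k\|\le1,\qquad\|H_ke_i\|^2\le\frac{G_{ii}}{4\lambda_k}\le\frac{c_k^2}{16},\qquad\|Y(I-H_k)\|\le\frac{\sqrt{\lambda_k}}2=\frac1{c_k}.\tag{2}$$

Let $w_0=\xi$. Define $z_k$ by clipping each coordinate of $H_kw_{k-1}$ to $[-c_k,c_k]$, and let $w_k=H_kw_{k-1}-z_k$. Thus $w_k$ is the soft thresholding of $H_kw_{k-1}$ at level $c_k$, and
$$w_{k-1}=(I-H_k)w_{k-1}+z_k+w_k.\tag{3}$$
Each $w_k$ is an odd, 1-Lipschitz function of $\xi$. In particular it has mean zero. We claim that
$$\mathbb E\langle a,w_k\rangle^2\le16^{-k}\|a\|^2\quad\text{for all }a\in\mathbb R^n.\tag{4}$$

This holds for $k=0$. Assume it for $k-1$, and let $D$ be the random diagonal matrix whose $i$-th entry is the indicator of $|(H_kw_{k-1})_i|>c_k$. By Chebyshev's inequality and (2),
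$$\mathbb ED_{ii}\le16^{-(k-1)}\|H_ke_i\|^2/c_k^2\le16^{-k}.$$
Almost everywhere, the gradient of $\langle a,w_k\rangle$ with respect to $\xi$ is $J^TH_kDa$, where $J$ is the Jacobian of $w_{k-1}$. Since $\|J\|\le1$, the Poincaré inequality gives
$$\mathbb E\langle a,w_k\rangle^2\le\mathbb E\|Da\|^2=\sum_ia_i^2\,\mathbb ED_{ii}\le16^{-k}\|a\|^2,$$
which proves (4).

Put $z=\sum_kz_k\in[-c,c]^n$. By (4), $w_k\to0$ in $L_2$, so summing (3) yields $r=\sum_{k\ge1}Y(I-H_k)w_{k-1}$. By (2), (4) and the triangle inequality in $L_2$,
$$\big(\mathbb E\langle u,r\rangle^2\big)^{1/2}\le\sum_{k\ge1}4^{-(k-1)}\frac{\|u\|}{c_k}=\frac{4\|u\|}c.$$

Finally, let $\Pi$ be the orthogonal projection onto the range of $Y$. Since $r=\Pi r$, we have $\mathbb E[rr^T]\preceq16c^{-2}\Pi$. As $\Pi$ has rank at most $n$, it follows that $\mathbb E\|Br\|^2\le16c^{-2}\|B\Pi\|_{\mathcal F}^2\le16c^{-2}\|B\|_{(n)}^2$. □

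In the rest of this subsection, $y_1,\dots,y_n$ are i.i.d. points of the unit ball with mean $\mu$, and $B$ is a bounded operator. We write $Q$ for the expectation under their law and $Q_n$ for the sample average. Define
$$\phi_u(y)=\tfrac12\langle u,B(y-\mu)\rangle,\qquad\chi(s)=2s-|s|,$$
$$W(u)=(Q_n-Q)\chi(\phi_u)-\tfrac14(Q_n+Q)|\phi_u|.$$

**Lemma 3** *We have $\mathbb E\sup_{\|u\|\le1}W(u)\le500\|B\|_{(n)}/n$.*

**Proof** By Jensen's inequality, we may replace $Q$ by the average over an independent sample $y'_1,\dots,y'_n$. Exchanging $y_i$ and $y'_i$ changes the sign of $\chi(\phi_u(y_i))-\chi(\phi_u(y'_i))$ and leaves the offset unchanged. Introducing random signs and splitting the supremum gives
$$\mathbb E\sup_uW(u)\le\frac2n\,\mathbb E\sup_u\sum_i\Big(s_i\chi(\phi_u(y_i))-\tfrac14|\phi_u(y_i)|\Big).$$
The function $\chi$ is 3-Lipschitz, so by contraction we may replace $\chi(\phi_u)$ by $3\phi_u$. Take $s_i=\operatorname{sign}\xi_i$ with $\xi$ standard Gaussian, and let $\kappa=3\sqrt{\pi/2}$. Then $3s_i=\mathbb E[\kappa\xi_i\mid s]$, and Jensen's inequality gives the bound
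$$\frac2n\,\mathbb E\sup_u\sum_i\Big(\kappa\xi_i\phi_u(y_i)-\tfrac14|\phi_u(y_i)|\Big).$$
Condition on the sample, and apply Lemma 2 to the columns $(y_i-\mu)/2$ with $c=1/(4\kappa)$. The last sum is at most $\kappa\sum_i(\xi_i-z_i)\phi_u(y_i)=\kappa\langle u,Br\rangle$. We obtain $32\kappa^2\|B\|_{(n)}/n$, and $32\kappa^2=144\pi<500$. □

We pass to a tail bound by localization, as in Bartlett et al. (2005).

**Theorem 3** *For $0<\delta<1$, with probability at least $1-\delta$,*
$$\min_{v\in\operatorname{conv}\{y_1,\dots,y_n\}}\|B(v-\mu)\|\le8000\,\frac{\|B\|_{(n)}+\|B\|\ln(1/\delta)}n.$$

**Proof** By scaling, assume $\|B\|=1$, so that $|\phi_u|\le1$ for $\|u\|\le1$. Let $t=4000(\|B\|_{(n)}+\ln(1/\delta))/n$ and $\psi(s)=\chi(s)-|s|/4$. Define
$$V=\sup\big\{(Q_n-Q)\psi(\phi_u):\ \|u\|\le1,\ Q|\phi_u|\le t\big\}.$$
We have $(Q_n-Q)\psi(\phi_u)=W(u)+\frac12Q|\phi_u|$, so Lemma 3 gives $\mathbb EV\le t/8+t/2=5t/8$.

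Suppose that the minimum in the statement exceeds $2t$. By separation, some unit vector $u$ satisfies $\phi_u(y_i)\ge t$ for all $i$. Shrink $u$ until $(Q_n+Q)|\phi_u|=t$. Since $\phi_u$ is nonnegative on the sample, $Q_n\chi(\phi_u)=Q_n|\phi_u|$. Since $Q\phi_u=0$, we also have $Q\chi(\phi_u)=-Q|\phi_u|$. Therefore $W(u)=3t/4$, and $V\ge3t/4\ge\mathbb EV+t/8$.

As $|\psi(s)|\le4|s|$, the centered functions defining $V$ are bounded by $8$ and have variance at most $16t$. By the concentration inequality, the last event has probability at most
$$\exp\Big(-\frac{n(t/8)^2}{32t+20t+2t/3}\Big)\le e^{-nt/4000}\le\delta.\qquad\square$$

Both terms are necessary for every nonzero $d\times d$ matrix $B$. Let $v_j$ be its right singular vectors. Give mass $1/(4n)$ to each $v_j$ with $j\le\min(n,d)$, and the remaining mass to $0$. The squared distance in Theorem 3 is at least $\sum\sigma_j(B)^2/(4n)^2$, summed over those $v_j$ that are not drawn. Each $v_j$ is drawn with probability at most $1/4$. By Markov's inequality, the distance is at least $\|B\|_{(n)}/(6n)$ with probability at least $1/2$. If $\ln(1/\delta)\le n$, we can instead give mass $q=\ln(1/\delta)/(2n)$ to $v_1$ and the rest to $0$. The distance is then $q\|B\|$ with probability at least $(1-q)^n>\delta$.

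### 4.3. Landmark Bound

We can now prove our main result.

**Theorem 4** *There is an absolute constant $C$ with the following property. Let $0<\gamma,\eta\le1$ and $0<\delta<1$. Fix $P$ and $R$ with $\Pr[R]\ge\tau$, and draw $n$ landmarks independently from $P$. Let $\mathcal A$ be the set of operators $A$ with $\|A\|\le1$ for which $K_A$ is $(\epsilon,\gamma,\tau)$-good with this $R$.*

*(i) Fix $A\in\mathcal A$. If*
$$n\ge\frac{C\ln(2/\delta)}{\tau\gamma\eta},$$
*then with probability at least $1-\delta$ some classifier on the landmarks has margin $\gamma$, loss at most $\epsilon+\eta$ and sparsity at most $6h(A,\gamma\eta/2)+5$.*

*(ii) If $n\ge\frac C\tau\big(\frac1{\gamma^2\eta^2}+\frac{\ln(2/\delta)}{\gamma\eta}\big)$, then with probability at least $1-\delta$ this conclusion holds for all $A\in\mathcal A$ simultaneously.*

**Proof** For the analysis, draw each landmark together with its label and its indicator $R$. By the Chernoff bound, the number $N$ of reasonable landmarks is at least $\tau n/2$, except with probability $e^{-\tau n/8}\le\delta/2$. Given the indicators, the signed reasonable landmarks are i.i.d. with mean $\mu$. We apply Theorem 3 to them with confidence $1-\delta/2$.

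For (i), take $B=\Sigma^{1/2}A$. Then $\|B\|\le\|B\|_{(N)}\le\|B\|_{\mathcal F}\le1$, and the distance is at most $8000(1+\ln(2/\delta))/N$.

For (ii), take $B=I$. The distance is at most $8000(N^{-1/2}+\ln(2/\delta)/N)$, and $\|\Sigma^{1/2}A\|\le1$ for all $A\in\mathcal A$.

In both cases, if $C$ is large enough, some convex combination $v$ of signed landmarks satisfies $\|\Sigma^{1/2}A(v-\mu)\|\le\gamma\eta/2$. Lemma 1 with $k=h(A,\gamma\eta/2)+1$ adds an error of at most $\gamma\eta/2$, and (1) concludes. □

Three comments are in order. First, (i) holds in every dimension and assumes neither symmetry nor spectral decay. Second, under the Frobenius constraint of Bellet et al., we may take $B=A$ in the proof. Before sparsification, the classifier is then within $\eta/2$ of $g/\gamma$ at *every* point of the unit ball. Third, the first term in (ii) is the usual Monte Carlo rate, so only its confidence term improves on Theorem 1.

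## 5. Lower Bounds

### 5.1. Setup

All our classifiers are linear, so $L(f)=\mathbb E[1-f(y)]_+$ with $y=\ell x$. The sign of a landmark can be absorbed in its coefficient. We may therefore describe a problem by the law of $(y,R)$. To recover labeled data, take any even function $s$ with values in $\{-1,1\}$, and set $\ell=s(y)$ and $x=s(y)y$. Then $y=s(x)x$, so $R$ is a random function of $x$, as Definition 1 requires.

For a law $\omega$, let $\omega^-$ be its image under $y\mapsto-y$. We use two elementary inequalities, valid for all real $a$:
$$[1-a]_++[1+a]_+\ge2,\qquad2[1-a]_++[1+a]_+\ge2+|a-1|.\tag{5}$$
For $0\le\theta\le1$ and real $b$, the identity $\theta=1-(1-\theta)b+(1-\theta)(b-1)$ gives
$$\theta\le|1-(1-\theta)b|+|b-1|.\tag{6}$$

**Lemma 4** *Let $0\le\epsilon\le1/2$ and $\theta=8\eta\le1$, and let $y$ have law $(1-\frac\epsilon2)\omega+\frac\epsilon2\omega^-$. A linear function equal to $1$ on the support of $\omega$ has loss $\epsilon$. Suppose that a linear $f$ and a real $b$ satisfy*
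$$\omega\{f=(1-\theta)b\}\ge\tfrac12\qquad\text{and}\qquad|b-1|\le2\,\mathbb E_\omega|f-1|.$$
*Then $L(f)\ge\epsilon+\epsilon\eta$. If moreover $b\le1$, then $L(f)\ge\epsilon+2\eta$.*

**Proof** The first claim is immediate. By (6), $\theta\le4\,\mathbb E_\omega|f-1|$. Since $1-\epsilon/2\ge\epsilon$, the second inequality of (5) gives $L(f)\ge\epsilon+\frac\epsilon2\mathbb E_\omega|f-1|\ge\epsilon+\epsilon\eta$. If $b\le1$, the first inequality of (5) gives $L(f)\ge\epsilon+(1-\epsilon)\mathbb E_\omega[1-f]_+\ge\epsilon+\theta/4$. □

### 5.2. Norm Balls

Call a set of landmarks *insufficient* for $A$ if every classifier of margin $\gamma$ on it has loss at least $\epsilon+2\eta$, and every classifier on it, whatever its coefficients, has loss at least $\epsilon+\epsilon\eta$. The second requirement ensures that, for fixed $\epsilon>0$, the rates below persist without the margin constraint.

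**Theorem 5** *Let $0\le\epsilon\le1/2$, $0<\gamma\le1/16$, $0<\eta\le1/8$, $0<\tau\le1-\epsilon/2$ and $0<\delta<1$. In each case below, $P$ is finitely supported and $K_A$ is $(\epsilon,\gamma,\tau)$-good for $P$.*

*(a) For $1\le p\le\infty$, there are $P$ and a PSD matrix $A$ with $\|A\|_{S_p}\le1$ for which every set of at most $\frac12\lfloor(64\gamma\eta)^{-p/(p+1)}\rfloor$ landmarks is insufficient.*

*(b) There are $P$ and $A$ with $\|A\|_{S_1}\le1$ for which $n\le\ln(1/\delta)/(200\tau\gamma\eta)$ random landmarks are insufficient with probability greater than $\delta$.*

*(c) There are $P$ and $R$ such that, with probability at least $1/2$, a sample of $n\le1/(\tau(256\gamma\eta)^2)$ random landmarks is insufficient for some $A$ with $\|A\|_{S_1}\le1$ that is good with this $R$.*

**Proof** We use the distribution of Lemma 4, with $\theta=8\eta$. Points drawn from $\omega^-$ are never reasonable. The vectors $e_0,e_1,\dots$ are orthonormal. For a classifier with coefficients $\alpha_j$ on points of the support of $\omega$, we set $b=\gamma\sum_j\alpha_j$. Margin $\gamma$ implies $b\le1$.

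*(a)* Let $m=\lfloor(64\gamma\eta)^{-p/(p+1)}\rfloor\ge1$. Let $\omega$ be uniform on the points $y_j=(e_0+e_j)/2$, $1\le j\le m$, all of them reasonable. Take
$$A=4\gamma(1-\theta)e_0e_0^T+4\gamma\theta m\sum_{j=1}^me_je_j^T.$$
Then $\|A\|_{S_p}\le4\gamma+32\gamma\eta\,m^{1+1/p}\le1$, and
$$K_A(y_i,y_j)=\gamma(1-\theta)+\gamma\theta m\,\mathbf 1_{i=j}.$$
Hence $g=\gamma$ on the support of $\omega$, and $K_A$ is good. A classifier on at most $m/2$ landmarks equals $(1-\theta)b$ at every unused $y_i$, and it satisfies $\mathbb E_\omega f=b$. Lemma 4 applies.

*Common construction for (b) and (c).* Let $\tau'=\tau/(1-\epsilon/2)\le\min(1,4\tau/3)$. Under $\omega$, a point is reasonable with probability $\tau'$, and
$$y=\tfrac12(e_0+\beta e_1+w).$$
Here $\beta\in\{0,1\}$ is a fair bit independent of $(w,R)$, and $w\in\{0,e_2,e_3,\dots\}$, with $w=0$ for unreasonable points. For a vector $a\perp e_0,e_1$ with $\|a\|\le1$, let
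$$A=4\gamma(e_0-\theta e_1)e_0^T+\tfrac12e_1a^T.$$
Then $\|A\|_{S_1}\le4\sqrt2\gamma+\frac12\le1$, and
$$K_A(y,y')=\gamma(1-\theta\beta)+\beta\langle a,w'\rangle/8.$$
If $\langle a,\mathbb E[w\mid R]\rangle=64\gamma\eta$, then $g=\gamma$ on the support of $\omega$, and $K_A$ is good. If moreover $\langle a,w'\rangle=0$ for every landmark, then each classifier has the form $f(y)=b(1-\theta\beta)$. In that case the landmarks are insufficient by Lemma 4.

*(b)* Take $a=e_2$. For a reasonable point, let $w=e_2$ with probability $64\gamma\eta\le1/2$, and $w=0$ otherwise. All the landmarks have $w'=0$ with probability
$$(1-64\tau'\gamma\eta)^n\ge e^{-128\tau'\gamma\eta n}>\delta.$$

*(c)* Let $m=\lfloor\frac12(64\gamma\eta)^{-2}\rfloor$. Then $m\ge2$ and $m\ge\frac13(64\gamma\eta)^{-2}$. For a reasonable point, let $w$ be uniform on $e_2,\dots,e_{m+1}$. The expected number of landmarks with $w'\ne0$ is $\tau'n\le m/4$. With probability at least $1/2$, the set $U\subseteq\{2,\dots,m+1\}$ of indices that were not drawn therefore has at least $m/2$ elements. Take
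$$a=\frac{64\gamma\eta\,m}{|U|}\sum_{j\in U}e_j.$$
Then $\|a\|\le64\gamma\eta\sqrt{2m}\le1$, and both conditions on $a$ hold. □

Since $\|A\|\le\|A\|_{\mathcal F}\le\|A\|_{S_1}$, Theorems 2, 4 and 5 establish Table 1. Case (a) with $p=\infty$ also shows that PSD kernels can require $\Omega(1/(\gamma\eta))$ landmarks, however these are chosen from the support.

### 5.3. Individual Matrices

Theorem 5(a) uses one particular matrix. We now show that the index of Theorem 2 is the right quantity for every matrix, including indefinite and asymmetric ones.

**Theorem 6** *Let $A\in\mathbb R^{d\times d}$ with $\|A\|\le1$. Let $0<\epsilon\le1/2$, $0<\gamma\le\|A\|/8$ and $0<\eta\le\epsilon/32$. Assume that $h=h(A,32\gamma\eta/\epsilon)\ge9$. There is a distribution for which $K_A$ is $(\epsilon,\gamma,\epsilon/4)$-good and every classifier of loss at most $\epsilon+\eta$, whatever its margin, has sparsity at least $h/16$.*

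**Proof** Let $\theta=32\eta/\epsilon$ and $m=\lfloor(h-1)/8\rfloor\ge1$. Then $8m+1\le h\le d$ and $\sigma_{8m+1}(A)\ge8m\gamma\theta$.

We first construct subspaces $E_0,\dots,E_m$ of dimension at most two such that $K_A(x,x')=0$ whenever $x\in E_i$, $x'\in E_j$ and $i\ne j$. Given $E_0,\dots,E_{j-1}$, we look for $E_j=\operatorname{span}(v,Av)$. The requirement is
$$\langle w,Av\rangle=\langle v,Aw\rangle=\langle w,A^2v\rangle=\langle Av,Aw\rangle=0\quad\text{for all }w\in E_0+\dots+E_{j-1}.$$
These are at most $8j$ linear conditions on $v$. They have a unit solution in the span of the first $8j+1$ right singular vectors, and this solution satisfies $\|Av\|\ge\sigma_{8j+1}(A)$.

Let $M_j$ be the maximum of $K_A$ over pairs of unit vectors of $E_j$, attained at $(u_j,v_j)$. Considering the pair $(Av/\|Av\|,v)$ shows that $M_j\ge\sigma_{8j+1}(A)$. Hence the numbers
$$a_0=4\gamma/M_0,\qquad a_j=4m\gamma\theta/M_j\quad(1\le j\le m)$$
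are at most $1/2$.

Let $\nu$ give mass $1/2$ to $a_0v_0$ and mass $1/(2m)$ to each $a_jv_j$, $j\ge1$. Let $\omega$ give mass $1/2$ to $t_0=u_0/2$ and mass $1/(2m)$ to each $t_j=(1-\theta)t_0+u_j/2$, $j\ge1$. The law of $y$ is
$$(1-\tfrac{3\epsilon}4)\,\omega+\tfrac\epsilon4(\omega^-+\nu+\nu^-),$$
and the reasonable points are those drawn from $\nu$.

The orthogonality of the blocks gives $g(t_0)=a_0M_0/4=\gamma$ and $g(t_j)=(1-\theta)\gamma+a_jM_j/(4m)=\gamma$. Since $|K_A(v_j,v_j)|\le M_j$, we also have $|g(a_0v_0)|\le2\gamma a_0\le\gamma$ and $|g(a_jv_j)|\le2\gamma\theta a_j\le\gamma$. Thus $L(g/\gamma)=\epsilon$, and $K_A$ is good. By (5), every linear $f$ satisfies
$$L(f)\ge\epsilon+\tfrac\epsilon4\,\mathbb E_\omega|f-1|.$$

Each support point lies in $E_0+E_j$ for some $j$. If $f$ uses at most $m/2$ landmarks, then $f(u_j)=0$, and so $f(t_j)=(1-\theta)f(t_0)$, for at least $m/2$ indices $j\ge1$. By (6), $\mathbb E_\omega|f-1|\ge\theta/4$, whence $L(f)\ge\epsilon+2\eta$. A classifier of loss at most $\epsilon+\eta$ therefore uses at least $(m+1)/2\ge h/16$ landmarks. □

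The definition of the index gives $h(A,M\rho)\ge\lfloor h(A,\rho)/M\rfloor$ for $M\ge1$. For fixed $\epsilon$, Theorems 2 and 6 thus match up to a constant factor.

These lower bounds limit what can be deduced from goodness and the matrix. They do not say that a particular learner returns a hard matrix. The loss term of SLLC depends on $A$ only through $A\hat\mu$, where $\hat\mu$ is the empirical mean of the signed reasonable points. Its Frobenius-regularized minimizer vanishes on $\hat\mu^\perp$, so it has rank at most one and index at most one. This is consistent with the single-landmark classifiers that Bellet et al. report on most of their datasets. By Theorem 5(a), goodness and the Frobenius constraint alone cannot account for such sparsity.

## 6. Conclusion

We determined the worst-case number of landmarks required by a good bilinear similarity of bounded Frobenius norm. In the range of Table 1, the exponent of $1/(\gamma\eta)$ is $2/3$ for selected landmarks, $1$ for independent random landmarks and $2$ when the similarity may depend on them. Keeping the landmarks separate from the sample used to learn the similarity therefore improves the worst-case guarantee quadratically. We did not optimize the constants, which are large. Open directions include the number of random landmarks needed for an individual matrix, and the corresponding rates for the zero-one loss.
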